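# The Cost of Unfolding Quantifiers in Linear Programs with Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language LP(CQ) describes linear programs whose variables are the answers of conjunctive queries. Its weight expressions can be factorized along tree decompositions, but its universal quantifiers are unfolded answer by answer. We determine how much of this unfolding can be saved for the constraint that puts a capacity on each answer. For every fixed conjunctive query and every database with $M$ answers, an exact linear formulation needs $\Omega(\sqrt M)$ inequalities, provided that each free variable occurs in a weight expression. This is tight up to a logarithmic factor. For a join query whose atoms are covered by the weight expressions, with unit capacities, the worst-case size over domains of $n$ elements lies between $\Omega(n^{w})$ and $O(n^{w}\log n)$. Here $w$ is the best bag size of a decomposition with only *two* bags. Under the same hypotheses, two bags are optimal up to a logarithmic factor on every regular database. Finally, we give a quantified constraint with a nested acyclic sum for which, on suitable data, no formulation saves more than a factor $O(\log^2 M)$. All lower bounds are unconditional.

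## 1. Introduction

Many optimization problems assign a weight to each answer of a database query and constrain sums of these weights. Capelli, Crosetti, Niehren and Ramon [CCNR24] designed the language LP(CQ) for such problems. They showed that one variable per answer is often unnecessary: a *factorized interpretation* has size $O(|\mathbb D|^{\mathsf{fhtw}})$, where $\mathsf{fhtw}$ is the fractional hypertree width of the program. This applies after all universal quantifiers have been unfolded, and unfolding may already produce one constraint per answer. Whether that step can be avoided is left open in [CCNR24, Section 5.2].

The basic case is the *capacity constraint*

$$\forall \mathbf y{:}Q(\mathbf y).\ \mathbf{weight}_{\mathbf x:\mathbf x\doteq\mathbf y}(Q)\le 1, \tag{1}$$

which says that no answer receives more than one unit of weight. The rest of the program accesses the weights through expressions $\mathbf{weight}_{\mathbf z\doteq\mathbf c}(Q)$, and we call the sets of variables $\mathbf z$ its *scopes*. We ask for the smallest linear system that describes exactly which values these expressions can take under (1). The system may depend arbitrarily on the database and may use any auxiliary variables.

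Our first result holds for every conjunctive query and every database, as long as the scopes cover the free variables. If there are $M$ answers, then $\Omega(\sqrt M)$ inequalities are necessary (Theorem 4.4). In particular, acyclicity and bounded hypertree width no longer suffice for small programs.

Our second result identifies the structure that replaces hypertree width. Suppose that $Q$ is quantifier free and that each atom lies within a scope. A *split* distributes the scopes over two bags. If the projections of the answer set to these bags have $s$ tuples in total, sorting networks give a formulation of size $O(s\log s)$ (Theorem 3.3). Conversely, we prove a lower bound for every database in terms of the degrees of its answers across splits (Theorem 4.3). Together, the bounds give:

- the exact worst-case exponent in the domain size for every such join query, cyclic or not;
- the optimal size, up to a logarithmic factor, on every regular database;
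- the optimal size, up to a polylogarithmic factor, on every database when the query is hierarchical and the scopes are its atoms.

Our third result shows that even the square root cannot be saved in general. A quantified constraint containing a sum over an acyclic query can require $\Omega(M/\log^2 M)$ inequalities (Theorem 5.1).

Constants may depend on the query and the scopes, but never on the database. The lower bounds concern exact linear formulations, not the running time of arbitrary algorithms.

### 1.1. A Concrete Example

Consider the resource delivery problem of [CCNR24]. An answer $(f,w,b,o)$ means that factory $f$ can send object $o$ to buyer $b$ through warehouse $w$. The query joins four conditions, on $\{f,w\}$, $\{w,b\}$, $\{b,o\}$ and $\{f,o\}$. Costs, orders and production limits are expressed by weights on the same four sets.

Suppose that, to spread risk, each delivery may carry at most one unit. This is constraint (1). On a database of size $N$, unfolding it can produce $\Theta(N^2)$ constraints. We show that $O(N^{3/2}\log N)$ inequalities always suffice and that $\Omega(N^{3/2})$ are sometimes necessary.

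Longer supply chains show the effect of capacities more sharply. Take a path query with $\ell$ atoms, a scope for each atom, and a domain of $n$ elements. Without capacities, the factorized interpretation has size $O(n^2)$. With capacities, the optimal exponent is $\lceil \ell/2\rceil+1$.

### 1.2. Related Work

Constraint (1) is used in [CCNR24] to prove #P-hardness in combined complexity. That argument relies on queries whose answers are hard to count, and it gives no size bound for a fixed query. Some quantifiers are known to be harmless. If the body is a sum of terms, each local to a bag of a tree decomposition, the quantifier can be eliminated along that decomposition, as Guestrin, Koller, Parr and Venkataraman [GKPV03] do for factored Markov decision processes. In (1), the body has a separate variable for each answer.

Unconditional lower bounds are known for semiring circuits [FKZ24] and factorized representations [BV25] of queries. They do not apply to general linear programs. The study of linear formulation size goes back to Yannakakis [Yan91]. It includes exponential bounds for combinatorial polytopes [FMP+15, PP26] and bounds in terms of treewidth [AFH+19]. Our bounds hold even at treewidth one.

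We borrow several ideas. Relaxed sorting networks are due to Goemans [Goe15]; see also [KP11]. Covering an additive inequality by two adjacent bags appears in the algorithms of Abo Khamis et al. [ACM+20]. For Cartesian products, our exponent $\lceil k/2\rceil$ is that of meet-in-the-middle for $k$-SUM, which Erickson [Eri99] proved optimal for a restricted class of decision trees.

Our main proof uses signed local densities, as in [CLRS16], and fixes heavy coordinates, as in [GLM+16, KMR22]. Those arguments label different coordinates independently. Here the labels must respect a linear relation, and we compensate for the lost independence with small-bias sets in the spirit of [AR94]. In connection with Section 5, polytopes of low dimension and nearly maximal extension complexity were constructed by Kwan, Sauermann and Zhao [KSZ22].

### 1.3. Organization of the paper

Section 2 fixes notation. Section 3 defines the polytope of the capacity constraint and gives the upper bound. Section 4 derives the lower bounds from a theorem about linearly constrained sets of tuples, whose proof is postponed to Section 6. Section 5 treats nested sums, and Section 7 draws the consequences for classes of queries and databases.

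## 2. Preliminaries

We write $x_+=\max(x,0)$ and $[d]=\{1,\dots,d\}$.

### 2.1. Relations and Scopes

Let $V$ be a set of $k\ge1$ variables and $D$ a finite domain. A *relation* is a set $A\subseteq D^V$, typically the answer set of a conjunctive query with free variables $V$. We write $\alpha_S$ for the restriction of a tuple $\alpha$ to $S\subseteq V$, and $A_S=\{\alpha_S\mid\alpha\in A\}$. A *join query* is a conjunction of relational atoms without constants.

We fix a family $H$ of $h$ nonempty subsets of $V$ whose union is $V$. Its members are the *scopes*. For $I\subseteq H$, let $V(I)$ be the union of the scopes in $I$.

The relation $A$ is *closed* if it contains every tuple $\alpha$ such that $\alpha_e\in A_e$ for all $e\in H$. The answer set of a quantifier free query is closed whenever the variables of each atom lie within some scope.

### 2.2. Linear Formulations

A *formulation* of a polyhedron $K$ is a system of linear equations and inequalities with real coefficients, possibly with auxiliary variables, whose solution set projects onto $K$. Its *size* is the number of inequalities, including sign constraints. The minimum size is denoted by $\operatorname{xc}(K)$. It does not increase under affine maps or intersection with an affine subspace, and hence not when passing to a face.

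All our lower bounds use the following observation.

**Lemma 2.1.** *Let $K$ have a formulation of size $r$, and let $(w_\alpha)_{\alpha\in P}$ be a nonempty finite family of points of $K$. There is a set $\mathcal A$ of at most $r+1$ functions $P\to[0,1]$, including the constant $1$, with the following property. If $f$ is affine and nonnegative on $K$, and $f(w_\alpha)\le B$ for all $\alpha$, then every $\rho:P\to\mathbb R$ satisfies*

$$\sum_{\alpha\in P}\rho(\alpha)f(w_\alpha)\ \ge\ -B\sum_{a\in\mathcal A}\Big(-\sum_{\alpha\in P}a(\alpha)\rho(\alpha)\Big)_+ .$$

*Proof.* Choose a solution of the formulation above each $w_\alpha$. The slack of each inequality then defines a nonnegative function on $P$. Discard the zero functions, scale the others to have maximum $1$, and add the constant $1$. This gives $\mathcal A$.

For each $a\in\mathcal A$, increase $\rho$ by $(-\sum_\alpha a(\alpha)\rho(\alpha))_+$ at one point where $a=1$. The resulting function $\lambda$ satisfies $\sum_\alpha a(\alpha)\lambda(\alpha)\ge0$ for all $a\in\mathcal A$. In particular, $\sum_\alpha\lambda(\alpha)\ge0$.

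If this sum is positive, the affine combination of the chosen solutions with coefficients proportional to $\lambda$ satisfies the formulation. Therefore $\sum_\alpha\lambda(\alpha)f(w_\alpha)\ge0$. If the sum is zero, the same follows by adding $\varepsilon>0$ to $\lambda$ and letting $\varepsilon\to0$. Each unit added to $\rho$ contributes at most $B$, which proves the claim. ∎

## 3. Linear Programs with Capacities

### 3.1. The Capacity Polytope

For $\alpha\in D^V$, let $v_\alpha$ be the vector indexed by the pairs $(e,\sigma)$ with $e\in H$ and $\sigma\in D^e$. Its entry is $1$ if $\alpha_e=\sigma$, and $0$ otherwise.

**Definition 3.1.** For a nonempty relation $A$ and capacities $u:A\to\mathbb R_{>0}$, let

$$Z_u(A)=\Big\{\sum_{\alpha\in A}\theta_\alpha v_\alpha\ \Big|\ 0\le\theta_\alpha\le u(\alpha)\Big\},\qquad \operatorname{conv}(A)=\operatorname{conv}\{v_\alpha\mid\alpha\in A\}.$$

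We write $Z(A)$ when all capacities are $1$.

Thus $Z(A)$ is the set of possible values of the weight expressions under (1). A linear system can replace the unfolding of (1) in every program with scopes in $H$ exactly when it is a formulation of $Z(A)$. Indeed, a program can test any given vector by setting each weight expression equal to a constant. Note that $\operatorname{xc}(Z_u(A))\ge1$.

Capacities have the effect of exposing subrelations that the query itself does not define.

**Lemma 3.2.** *Let $\ell_e:D^e\to\mathbb R$ for $e\in H$, and suppose that $A'=\{\alpha\in A\mid\sum_e\ell_e(\alpha_e)=0\}$ is nonempty. Then*

$$\operatorname{xc}(\operatorname{conv}(A'))\le\operatorname{xc}(Z_u(A'))\le\operatorname{xc}(Z_u(A)).$$

*Proof.* View $\ell=(\ell_e)_e$ as a linear objective on $Z_u(A)$. It is maximized exactly when the answers of positive value are saturated and those of negative value have weight zero. The optimal face is therefore a translate of $Z_u(A')$.

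The total weight $\sum_\alpha\theta_\alpha$ is the sum of the coordinates belonging to any one scope. Setting it equal to $\varepsilon=\min u$ cuts out $\varepsilon\cdot\operatorname{conv}(A')$ from $Z_u(A')$. ∎

### 3.2. Formulations from Splits

A *split* is a pair $(I,H\setminus I)$ with $I\subseteq H$. Define the *split size* of $A$ by

$$s(A)=\min_{I\subseteq H}\big(|A_{V(I)}|+|A_{V(H\setminus I)}|\big).$$

**Theorem 3.3.** *If $A$ is closed and nonempty, then $Z(A)$ has a formulation with $O(s(A)\log s(A))$ inequalities and nonzero coefficients.*

*Proof.* Take an optimal split, with $S=V(I)$ and $T=V(H\setminus I)$. Since $A$ is closed, $A=A_S\bowtie A_T$. Grouping the answers by their values on $S\cap T$ partitions $A$ into products $X\times Y$, and the numbers $|X|+|Y|$ sum to $s(A)$.

Each scope lies in $S$ or in $T$. Its weights are therefore sums of row sums or of column sums of these products. It suffices to formulate the set $G$ of row and column sums of matrices in $[0,1]^{X\times Y}$ in size $O(q\log q)$, where $q=|X|+|Y|$.

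Give objective coefficients $a_i$ to the row sums and $-b_j$ to the column sums. The maximum over $G$ is

$$F(a,b)=\sum_{i,j}(a_i-b_j)_+=g(a,b)-g(a)-g(b)-|X|\sum_jb_j,$$

where $g(z)=\sum_{i<j}\max(z_i,z_j)$ and $g(a,b)$ refers to the concatenated vector. The function $g$ is convex and symmetric. On nondecreasing vectors it equals the linear function $\lambda(z)=\sum_i(i-1)z_i$.

Take a sorting network with $O(q\log q)$ comparators [AKS83]. Replace each comparator, with inputs $x,y$ and outputs $x',y'$, by

$$x'+y'=x+y,\qquad y'\ge x,\qquad y'\ge y,$$

and require the final output to be nondecreasing. Write $z\to z'$ if these constraints allow input $z$ and output $z'$. Sorting $z$ always gives an allowed output. Conversely, the input of a relaxed comparator is a convex combination of the two orderings of its output. Hence $z\to z'$ implies that $z$ is a convex combination of permutations of $z'$.

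Now consider the homogeneous system

$$a\to a',\qquad b\to b',\qquad (a',b')\to z',\qquad \tau\ge\lambda(z')-\lambda(a')-\lambda(b')-|X|\sum_jb'_j .$$

Sorting gives a solution whenever $\tau\ge F(a,b)$. In any solution, $\lambda(z')=g(z')\ge g(a',b')$, and so $\tau\ge F(a',b')$. Moreover $F(a',b')\ge F(a,b)$, because $F$ is convex and invariant under permuting $a$ and permuting $b$. The system therefore describes exactly the triples with $\tau\ge F(a,b)$.

A pair $(x,y)$ belongs to $G$ if and only if this system implies $\tau-\langle a,x\rangle+\langle b,y\rangle\ge0$. By Farkas' lemma, this says that the inequality is a combination of the constraints, with nonnegative multipliers on the inequalities. That condition is linear in $x$, $y$ and the multipliers, and it has the required size. ∎

## 4. Lower Bounds for Capacities

We apply Lemma 3.2 to a random additive equation. It removes most answers, but the remaining ones have a polytope whose formulations are as large as a list of its vertices.

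### 4.1. Witnesses

A family $\mathcal S$ of subsets of $H$ is *admissible* if it contains $\emptyset$, is closed under subsets, and has no two members, equal or distinct, whose union is $H$. We call its members *small*.

**Definition 4.1.** An *$R$-witness over $\mathbb F_p$* consists of an admissible family $\mathcal S$, maps $\varphi_e:D^e\to\mathbb F_p^m$ for $e\in H$, and a nonempty set

$$P\subseteq\ker\varphi:=\Big\{\alpha\in D^V\ \Big|\ \sum_e\varphi_e(\alpha_e)=0\Big\},$$

such that any distinct $\alpha,\alpha'\in P$ satisfy the following.

- **(W1)** The set $\{e\mid\alpha_e=\alpha'_e\}$ is small.
- **(W2)** If $b\in\{-R,\dots,R\}^H$ has small support and $\sum_eb_e(\varphi_e(\alpha_e)-\varphi_e(\alpha'_e))=0$, then $b_e=0$ whenever $\alpha_e\ne\alpha'_e$.

**Theorem 4.2.** *For every $h$ there are constants $R,p_0,c>0$ with the following property. For every $R$-witness over a prime field $\mathbb F_p$ with $p\ge p_0$, and every relation $A'$ with $P\subseteq A'\subseteq\ker\varphi$,*

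$$\operatorname{xc}(\operatorname{conv}(A'))+1\ge c|P|.$$

The proof is given in Section 6. In this section, $R$ and $p_0$ are these constants, and we assume $p_0>2R$.

### 4.2. A Bound in Terms of Degrees

For $\alpha\in A$ and $I\subseteq H$, let $\deg(\alpha,I)$ be the number of tuples of $A$ that agree with $\alpha$ on $V(I)$. Define

$$t(\alpha)=\max_{I\subseteq H}\ \min\{\deg(\alpha,I),\deg(\alpha,H\setminus I)\}.$$

For closed $A$, each split places $\alpha$ in a product $X\times Y$, and $t(\alpha)$ is the largest value of $\min(|X|,|Y|)$ that occurs. Up to a logarithm, this is the factor that Theorem 3.3 saves on that product. We show that no formulation saves more.

**Theorem 4.3.** *There is $c>0$, depending only on $H$, such that every nonempty closed relation $A$, all positive capacities $u$ and every $t\ge1$ satisfy*

$$\operatorname{xc}(Z_u(A))\ \ge\ c\,\frac{|\{\alpha\in A\mid t(\alpha)\le t\}|}{t}.$$

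*Proof.* We may assume that more than $t$ tuples satisfy $t(\alpha)\le t$. For each of them, the family $\{I\mid\deg(\alpha,I)>t\}$ is admissible. Choose a set $B$ containing at least a $2^{-2^h}$ fraction of these tuples, all with the same family $\mathcal S$. By Bertrand's postulate, choose a prime $p=O(t)$ with

$$p\ge\max\{p_0,\ 2^{h+2}(2R)^kt\}.$$

*The maps.* Assign each variable $v$ to a scope $e(v)\ni v$, and choose independent uniformly random maps $\pi_v:D\to\mathbb F_p$. The first coordinate of $\varphi_e(\alpha_e)$ is $\sum_{v:e(v)=e}\pi_v(\alpha_v)$.

For each variable $v$ and each scope $e\ni v$ other than $e(v)$, add a block of coordinates indexed by $D$. In this block, $\varphi_e$ is the unit vector of $\alpha_v$, the map $\varphi_{e(v)}$ is its negative, and all other maps are zero. These blocks cancel in the sum over all scopes, so

$$\ker\varphi=\Big\{\alpha\ \Big|\ \sum_v\pi_v(\alpha_v)=0\Big\}.$$

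*The set $P$.* A *neighbor* of $\alpha\in B$ is a tuple of $A\setminus\{\alpha\}$ that agrees with $\alpha$ on $V(J)$ for some $J\notin\mathcal S$. There are at most $2^ht$ neighbors. Call $\alpha$ *spoiled* if it has a neighbor $\gamma$ such that $\gamma\in\ker\varphi$, or such that

$$\sum_{v:\gamma_v\ne\alpha_v}b_v\big(\pi_v(\alpha_v)-\pi_v(\gamma_v)\big)=0 \tag{2}$$

for some integers $b_v$ with $1\le|b_v|\le R$.

Condition on the values $\pi_v(\alpha_v)$. Each of these equations involves an independent value $\pi_v(\gamma_v)$ with a nonzero coefficient, so it holds with probability $1/p$. Thus $\alpha$ is spoiled with conditional probability at most $2^ht(1+(2R)^k)/p\le1/2$. Let $P$ be the set of unspoiled tuples of $B\cap\ker\varphi$. We can fix the maps so that $|P|\ge|B|/(2p)$.

*The witness conditions.* Condition (W1) holds because no tuple of $P$ has a neighbor in $\ker\varphi$.

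For (W2), let $b$ have small support $I$ and satisfy the equation for $\alpha,\alpha'\in P$. The additional blocks give $b_e=b_{e(v)}$ whenever $v\in e$ and $\alpha_v\ne\alpha'_v$. It therefore suffices to show that

$$U=\{v\mid\alpha_v\ne\alpha'_v\text{ and }b_{e(v)}\ne0\}$$

is empty.

Suppose it is not, and let $\gamma$ equal $\alpha'$ on $U$ and $\alpha$ elsewhere. A scope $e$ that meets $U$ has $b_e\ne0$. All its variables on which $\alpha$ and $\alpha'$ differ then lie in $U$, so $\gamma_e=\alpha'_e$. On every other scope, $\gamma_e=\alpha_e$. Since $A$ is closed, $\gamma\in A$.

Furthermore, $\gamma$ agrees with $\alpha$ on $V(H\setminus I)$, and $H\setminus I$ is not small. Hence $\gamma$ is a neighbor of $\alpha$. The first coordinate of the equation in (W2) is now an instance of (2), which contradicts $\alpha\in P$.

*Passing to a real equation.* Represent the values of $\pi_v$ by $0,\dots,p-1$. On $P$, the integer $\sum_v\pi_v(\alpha_v)$ lies in $\{0,p,\dots,(k-1)p\}$. Keep the tuples with the most frequent value $jp$, and let

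$$A'=\Big\{\alpha\in A\ \Big|\ \sum_v\pi_v(\alpha_v)=jp\Big\}.$$

Lemma 3.2 applies to $A'$, after absorbing $-jp$ into one scope. The set $A'$ lies in $\ker\varphi$ and contains a witness of size at least $|B|/(2kp)$. Theorem 4.2 completes the proof. ∎

### 4.3. The Square Root Bound

The next theorem does not require closure. It therefore allows existential quantifiers and atoms that lie in no scope.

**Theorem 4.4.** *There is $c>0$, depending only on $k$, such that every nonempty relation $A\subseteq D^V$, every family of scopes covering $V$ and all positive capacities $u$ satisfy*

$$\operatorname{xc}(Z_u(A))\ge c\sqrt{|A|}.$$

*Proof.* The weights of single variables are linear functions of the weights of the scopes. We may therefore assume that the scopes are the singletons, and identify $H$ with $V$.

Put $M=|A|$ and $t=2^k\sqrt M$. We may assume $M>t$. If $t(\alpha)>t$, then $\alpha$ is determined by two complementary projections, each of degree greater than $t$. There are at most $2^k(M/t)^2\le M/2$ such tuples. As before, we obtain a set $B$ of $\Omega(M)$ tuples with a common admissible family $\mathcal S=\{I\mid\deg(\alpha,I)>t\}$.

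Choose a prime $p$ between $C\sqrt M$ and $2C\sqrt M$, where $C$ is a sufficiently large constant. Let the $\varphi_v:D\to\mathbb F_p$ be independent uniformly random maps. Fix $\alpha\in B$ and condition on the values $\varphi_v(\alpha_v)$. We bound the probability that some $\alpha'\in(A\cap\ker\varphi)\setminus\{\alpha\}$ violates a witness condition with $\alpha$.

At most $2^kt$ tuples can violate (W1), and each lies in $\ker\varphi$ with probability $1/p$.

Now let $\alpha'$ satisfy (W1). Fix $b$ with small support and $b_v\ne0$ for some $v$ with $\alpha_v\ne\alpha'_v$. The support of $b$ and the agreement set are both small, so they do not cover $V$. There is thus a variable $v'$ with $\alpha_{v'}\ne\alpha'_{v'}$ and $b_{v'}=0$. The condition $\alpha'\in\ker\varphi$ and the equation in (W2) are then independent linear equations in $\varphi_v(\alpha'_v)$ and $\varphi_{v'}(\alpha'_{v'})$. Both hold with probability $p^{-2}$.

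The total probability is at most $2^kt/p+M(2R+1)^k/p^2\le1/2$. Hence some choice of maps gives a witness of size at least $|B|/(2p)=\Omega(\sqrt M)$. We conclude by passing to a real equation, as in Theorem 4.3. ∎

For $A=D^V$ with $k$ even, singleton scopes and unit capacities, Theorem 3.3 gives size $O(\sqrt M\log M)$. The exponent $1/2$ is therefore best possible.

## 5. Quantifiers with Nested Sums

In LP(CQ), the body of a quantifier may contain a sum over another query. Let $Q$ have free variables $x_1,\dots,x_k$, and consider

$$\forall\mathbf x{:}Q(\mathbf x).\quad \sum_{(j,\mathbf s)\,:\,\bigwedge_iS_i(x_i,j,s_i)}\mathbf{num}(s_1)\cdots\mathbf{num}(s_k)\,\theta_j\ \le\ 1. \tag{3}$$

Here $\mathbf{num}$ reads a number from the database. The term $\theta_j$ is the difference of the weights of $j$ in two unary queries with answer set $[d]$, so it ranges over $\mathbb R$. The inner query is acyclic.

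**Theorem 5.1.** *For every answer set $A$ with $M=|A|\ge2$, there are $d=O(\log^5M)$ and tables $S_i$, each the graph of a function $D\times[d]\to\{-1,1\}$, such that the polyhedron $\Pi\subseteq\mathbb R^d$ defined by (3) satisfies $\operatorname{xc}(\Pi)=\Omega(M/\log^2M)$.*

*Proof.* We may assume that $M$ is large. Put $\tau=\sqrt{6\ln M}$, $\varepsilon=(12\tau^2)^{-2}$ and $d=\lceil6\ln M/\varepsilon^2\rceil$.

Choose all signs independently and uniformly, and let $w_\alpha\in\{-1,1\}^d$ be the coefficient vector of the constraint for $\alpha$. For $\alpha\ne\alpha'$, the product $\langle w_\alpha,w_{\alpha'}\rangle$ is a sum of $d$ independent signs. By Hoeffding's inequality, we can fix the tables so that all these products have absolute value at most $\varepsilon d$.

Let $r=\operatorname{xc}(\Pi)$, and assume $r+2\le M$. By Farkas' lemma, the polar $K=\operatorname{conv}(\{0\}\cup\{w_\alpha\}_\alpha)$ has a formulation of size $r+1$. Lemma 2.1 gives a set $\mathcal A$ of at most $r+2$ functions on $A$.

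Let $g$ be a standard Gaussian vector, and put $\xi_\alpha=\langle g,w_\alpha\rangle/\sqrt d$. If $a\in\mathcal A$ has total mass $m_a$, then $\sum_\alpha a(\alpha)\xi_\alpha$ is a centered Gaussian of variance at most $m_a+\varepsilon m_a^2$. Also, $\sum_\alpha\xi_\alpha^2$ has mean $M$ and variance at most $2M+2\varepsilon^2M^2$. The Gaussian tail bound and Chebyshev's inequality give a vector $g$ such that, for all $\alpha$ and $a$,

$$|\xi_\alpha|\le\tau,\qquad\Big|\sum_\alpha a(\alpha)\xi_\alpha\Big|\le\tau\big(\sqrt{m_a}+\sqrt\varepsilon\,m_a\big),\qquad\sum_\alpha\xi_\alpha^2\ge M/2 .$$

Take $\rho(\alpha)=1+6\tau\xi_\alpha$ and $f(w)=\tau-\langle g,w\rangle/\sqrt d$. Then $0\le f\le2\tau$ on $K$, and

$$\sum_\alpha a(\alpha)\rho(\alpha)\ge m_a/2-6\tau^2\sqrt{m_a}\ge-18\tau^4 .$$

The bound for $a=1$ gives $6\tau^2|\sum_\alpha\xi_\alpha|\le\tau M$ for large $M$. Consequently,

$$\sum_\alpha\rho(\alpha)f(w_\alpha)=\tau M+(6\tau^2-1)\sum_\alpha\xi_\alpha-6\tau\sum_\alpha\xi_\alpha^2\le-\tau M .$$

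Lemma 2.1 yields $r+2\ge M/(36\tau^4)$. ∎

For example, let $Q$ be a product of $k$ unary relations with $n$ elements each. All queries in (3) are then acyclic, and the database has size $O(n\log^5n)$. Nevertheless, every formulation has $\Omega(n^k/\log^2n)$ inequalities.

## 6. Signed Weightings on Witnesses

This section proves Theorem 4.2. We hash the vectors $\varphi_e(\alpha_e)$ linearly into a torus of constant dimension, so that their sum remains zero. On the torus we construct a valid inequality and a signed density that violates it. We then show that the induced signed weighting of $P$ violates each inequality of a given formulation by only $O(1)$ in expectation. Lemma 2.1 turns this into the lower bound.

All constants in this section depend only on $h$. Put $d=2h+2$ and $\eta=1/(8h)$, and let $\mathbb T=\mathbb R/\mathbb Z$.

### 6.1. Densities and Costs

**Lemma 6.1.** *There are integers $\nu$, $\Delta$ and $p_0>2\Delta$, and functions $\mu_e:\mathbb T^\nu\to[\eta,\infty)$ and $c_e:\mathbb T^\nu\to\{0,1\}$ for $e\in H$, with the following properties.*

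1. *Each $\mu_e$ is a trigonometric polynomial with frequencies in $\{-\Delta,\dots,\Delta\}^\nu$ and constant coefficient $1$. Its other coefficients have modulus at most*
$$\beta=\frac{(\eta/3)^h}{2N_0},\qquad\text{where }N_0=(2\Delta+1)^{h^2d}.$$
2. *If $\sum_ez_e=0$ in $\mathbb T^\nu$, then $\sum_ec_e(z_e)\ge1$.*
3. *For $p\ge p_0$, the average of $\mu_ec_e$ over the grid $(\frac1p\mathbb Z/\mathbb Z)^\nu$ is at most $1/(2h)$.*

*Proof.* For large $\nu$, set $\Delta=16h^2\nu$ and $q=\lceil\nu^2/\beta^2\rceil$. Note that $q$ is polynomial in $\nu$. For each $e$, choose a list $\Lambda_e$ of $q$ independent uniform points of $\mathbb T^\nu$.

By Hoeffding's inequality, a given nontrivial character has average of modulus greater than $\beta$ on $\Lambda_e$ with probability at most $4e^{-\nu^2/4}$. There are at most $h(2\Delta+1)^\nu$ relevant pairs of a list and a character. Moreover, the probability that some sum $\sum_ey_e$ with $y_e\in\Lambda_e$ is within $1/4$ of zero in every coordinate is at most $q^h2^{-\nu}$. For large $\nu$ we can therefore fix lists for which none of these events occurs.

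The Fejér kernel of degree $\Delta$ is a probability density on $\mathbb T$, bounded by $1/(4\Delta x^2)$ for $0<|x|\le1/2$. Let $\Phi$ be its $\nu$-fold product. The mass of $\Phi$ outside the cube of radius $1/(4h)$ is at most $2h\nu/\Delta=\eta$. Define

$$\mu_e(z)=\eta+\frac{1-\eta}{q}\sum_{y\in\Lambda_e}\Phi(z-y).$$

Let $c_e(z)=0$ if $z$ is within $\ell_\infty$-distance $1/(4h)$ of $\Lambda_e$, and $c_e(z)=1$ otherwise.

Properties 1 and 2 follow from the choice of the lists. Finally, $\int\mu_ec_e\le2\eta=1/(4h)$, and the grid averages converge to this Riemann integral. This gives property 3. ∎

Set $R=(hd)!\,\Delta^{hd}$, and fix an $R$-witness over $\mathbb F_p$ with $p\ge p_0$. Write $\psi_e=\mu_e-1$, and define the signed density

$$\rho(z)=\sum_{I\in\mathcal S}\ \prod_{e\in I}\psi_e(z_e),\qquad z\in(\mathbb T^\nu)^H .$$

Let $K_0$ be a constant bounding $|\rho|$ and all products $\prod_{e\in S}\mu_e$ with $S\subseteq H$.

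Choose $L\in\mathbb F_p^{\nu\times m}$ uniformly. Independently, choose shifts $r_e\in\mathbb F_p^\nu$ uniformly subject to $\sum_er_e=0$. Put

$$z_e(\sigma)=\frac{L\varphi_e(\sigma)+r_e}{p}\in\mathbb T^\nu,\qquad z(\alpha)=(z_e(\alpha_e))_{e\in H}.$$

For each $\alpha\in\ker\varphi$, the components of $z(\alpha)$ sum to zero. Any $h-1$ of them are independent and uniform on the grid.

### 6.2. Almost Nonnegativity

**Lemma 6.2.** *There is a constant $C$ such that every function $a:P\to[0,1]$ satisfies*

$$\mathbb E\Big(-\sum_{\alpha\in P}a(\alpha)\rho(z(\alpha))\Big)_+\le C .$$

*Proof.* Call this random variable $X$. Discard the tuples on which $a$ vanishes, and write $a(E)=\sum_{\alpha\in E}a(\alpha)$. We show that, for every integer $s\ge1$,

$$\Pr\big[X>(K_0+1)(2s)^h\big]=O(s^{h-d}). \tag{4}$$

Since $d=2h+2$, this gives $\mathbb EX=O(1+\sum_{s\ge1}s^{2h-d})=O(1)$.

*Step 1: fixing heavy scopes.* For $S\subseteq H$, let $[\alpha]_S$ be the set of tuples of $P$ that agree with $\alpha$ on $V(S)$. For each $\alpha$, choose $S(\alpha)$ maximizing $s^{|S|}a([\alpha]_S)$. Partition $P$ into *cells* according to the pair $(S(\alpha),[\alpha]_{S(\alpha)})$.

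For a cell $E$, let $S_E$ be its set of scopes, and let $m_E=a([\alpha]_{S_E})\ge a(E)$, where $\alpha\in E$. Comparison with $S=\emptyset$ gives $m_E\ge s^{-h}a(P)$. For a fixed $S$, the distinct sets $[\alpha]_S$ are disjoint. Hence

$$\#\text{cells}\le(2s)^h,\qquad\sum_Em_E\le2^ha(P). \tag{5}$$

Comparison with $S_E\cup\{e\}$ gives

$$a(\{\alpha\in E\mid\alpha_e=\sigma\})\le m_E/s\qquad\text{for all }e\notin S_E\text{ and all }\sigma. \tag{6}$$

If $S_E$ is not small, then $E$ is a single tuple by (W1).

*Step 2: expanding the density on a cell.* Let $E$ be a cell for which $S=S_E$ is small. On $E$, the values $z_e$ with $e\in S$ are constant. The terms of $\rho$ with $I\subseteq S$ sum to

$$\mu_S:=\prod_{e\in S}\mu_e(z_e)\in[\eta^h,K_0].$$

Let $\Theta$ be the set of nonzero integer matrices $\vartheta=(\vartheta_e)_{e\in H}$ with rows in $\{-\Delta,\dots,\Delta\}^\nu$ whose set of nonzero rows is small and disjoint from $S$. Its size is at most the constant $N_1=(2\Delta+1)^{h\nu}$. Define

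$$B_\vartheta=\Big|\sum_{\alpha\in E}a(\alpha)\exp\Big(2\pi i\sum_e\langle\vartheta_e,z_e(\alpha_e)\rangle\Big)\Big|\le a(E).$$

In the remaining terms of $\rho$, expand the factors $\psi_e$ with $e\notin S$ into characters. The total coefficient of the character $\vartheta$ has modulus at most

$$\beta\prod_{e\in S}(1+|\psi_e(z_e)|)\le\beta(3/\eta)^h\mu_S=\frac{\mu_S}{2N_0}.$$

Set $\gamma=\eta^h/(2^{h+1}K_0N_1)$, and call $\vartheta$ *bad* if $B_\vartheta>\gamma m_E$. If at most $N_0$ matrices are bad, then

$$\sum_{\alpha\in E}a(\alpha)\rho(z(\alpha))\ \ge\ \mu_S\Big(\frac{a(E)}2-N_1\gamma m_E\Big)\ \ge\ \frac{\eta^h}2\big(a(E)-2^{-h}m_E\big). \tag{7}$$

*Step 3: many bad matrices are unlikely.* Call a sequence $\vartheta^1,\dots,\vartheta^d$ in $\Theta$ *fresh* if each matrix has a row outside the $\mathbb F_p$-span of the rows of the earlier ones.

A subspace of $\mathbb F_p^\nu$ of dimension at most $hd$ projects injectively onto at most $hd$ coordinates. It therefore contains at most $(2\Delta+1)^{hd}$ of the possible rows, and at most $N_0$ matrices of $\Theta$ have all their rows in it. If more than $N_0$ matrices are bad, a greedy choice thus gives a fresh sequence of $d$ bad matrices.

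Fix a fresh sequence and one of its matrices $\vartheta$. Let $Y$ be the span of the earlier rows, and let $\vartheta_{e_0}\notin Y$. Condition on $y^{\mathsf T}L$ for all $y\in Y$. This determines whether the earlier matrices are bad, because the shifts only contribute a phase.

Choose a basis of $Y$ among the earlier rows and append $\vartheta_{e_0}$. Select a maximal minor that is nonzero modulo $p$. As a function of its last row, this minor is an integer linear form $\langle\cdot,u\rangle$ that vanishes on $Y$ modulo $p$. The integers $b_e=\langle\vartheta_e,u\rangle$ have small support, and they satisfy $|b_e|\le R$ and $b_{e_0}\ne0$.

Replacing $L$ by $L+ux^{\mathsf T}$, with $x$ uniform in $\mathbb F_p^m$, preserves its conditional distribution. Expand $B_\vartheta^2$ over pairs $\alpha,\alpha'\in E$ and average over $x$. The term of a pair vanishes unless

$$\sum_eb_e\big(\varphi_e(\alpha_e)-\varphi_e(\alpha'_e)\big)=0 .$$

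By (W2), this forces $\alpha_{e_0}=\alpha'_{e_0}$. Since $e_0\notin S$, inequality (6) bounds the conditional expectation of $B_\vartheta^2$ by $m_E^2/s$. The conditional probability that $\vartheta$ is bad is therefore at most $1/(\gamma^2s)$.

All $d$ matrices of the sequence are bad with probability at most $(\gamma^2s)^{-d}$. By a union bound over cells and fresh sequences, (7) holds for every cell with small $S_E$, except with probability at most

$$(2s)^hN_1^d(\gamma^2s)^{-d}=O(s^{h-d}).$$

*Step 4: summing over cells.* Suppose that (7) holds for all these cells. The other cells are at most $(2s)^h$ single tuples. By (5),

$$\sum_{\alpha\in P}a(\alpha)\rho(z(\alpha))\ge\frac{\eta^h}2\big(a(P)-(2s)^h-a(P)\big)-K_0(2s)^h\ge-(K_0+1)(2s)^h .$$

This proves (4). ∎

### 6.3. Proof of Theorem 4.2

Let $r=\operatorname{xc}(\operatorname{conv}(A'))$.

Suppose first that some singleton $\{e\}$ is not small. By (W1), the tuples of $P$ have distinct projections to $e$, so $\operatorname{conv}(A')$ has dimension at least $|P|-1$. In a formulation of a bounded polytope, the slacks determine the projected point affinely. The dimension is thus at most $r$, and $r+1\ge|P|$.

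Suppose now that all singletons are small. Define the random affine function

$$f(w)=\sum_{e,\sigma}c_e(z_e(\sigma))\,w_{e,\sigma}-1 .$$

Since $A'\subseteq\ker\varphi$, Lemma 6.1(2) gives $0\le f\le h$ on $\operatorname{conv}(A')$.

Fix $\alpha\in P$, and write $z=z(\alpha)$. For every small $I$ and every $e$, admissibility gives $I\cup\{e\}\ne H$. The corresponding components of $z$ are therefore independent. Each $\psi_e$ has mean zero on the grid, because $p>\Delta$. It follows that

$$\mathbb E\,\rho(z)=1,\qquad\mathbb E\,[\rho(z)c_e(z_e)]=\mathbb E\,[\mu_e(z_e)c_e(z_e)]\le\frac1{2h}.$$

Hence $\mathbb E[\rho(z(\alpha))f(v_\alpha)]\le-1/2$.

Apply Lemma 2.1 to the points $(v_\alpha)_{\alpha\in P}$. The set $\mathcal A$ does not depend on the random choices. Taking expectations and using Lemma 6.2, we obtain

$$-|P|/2\ \ge\ \mathbb E\sum_{\alpha\in P}\rho(z(\alpha))f(v_\alpha)\ \ge\ -hC(r+1).$$

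Thus $r+1\ge|P|/(2hC)$. ∎

## 7. Applications

Throughout this section, capacities are equal to $1$ and answer sets are nonempty.

### 7.1. Regular Databases and the Exponent of a Query

Call $A$ *$\kappa$-regular* if $\deg(\alpha,I)\le\kappa|A|/|A_{V(I)}|$ for all $\alpha$ and $I$. In other words, no degree exceeds $\kappa$ times the corresponding average. Cartesian products and solution sets of linear equations over a finite field are $1$-regular.

**Corollary 7.1.** *If $A$ is closed and $\kappa$-regular, then*

$$\Omega(s(A)/\kappa)\le\operatorname{xc}(Z(A))\le O(s(A)\log s(A)).$$

*Proof.* In every split, one projection has at least $s(A)/2$ tuples. Thus $t(\alpha)\le2\kappa|A|/s(A)$ for all $\alpha$. Apply Theorems 4.3 and 3.3. ∎

Define the *split width* of the scopes by

$$w(H)=\min_{I\subseteq H}\max\{|V(I)|,|V(H\setminus I)|\}.$$

**Corollary 7.2.** *Let $Q$ be a join query each of whose atoms lies within a scope of $H$. The maximum of $\operatorname{xc}(Z(A))$ over its answer sets on databases with $n\ge2$ domain elements is $\Omega(n^{w(H)})$ and $O(n^{w(H)}\log n)$.*

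*Proof.* We always have $s(A)\le2n^{w(H)}$. If all tables are complete, then $A=D^V$ is $1$-regular and $s(A)\ge n^{w(H)}$. ∎

With the atoms as scopes, the path and the cycle with $\ell$ atoms both have split width $\lceil\ell/2\rceil+1$.

### 7.2. Hierarchical Queries

A join query is *hierarchical* if its variables can be arranged in a rooted forest so that the variables of each atom form a path starting at a root.

**Corollary 7.3.** *Let $Q$ be hierarchical, with its atoms as scopes. On every database with $M\ge2$ answers, the answer set can be partitioned into closed relations such that applying Theorem 3.3 to each part gives a formulation within a factor $O(\log^{k+1}M)$ of the optimum.*

*Proof.* Process the variables with children before parents. When processing $v$ in a current part, consider each assignment to the proper ancestors of $v$, and count the values of $v$ that extend it. Split the part according to the integer part of the binary logarithm of this count.

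Each step restricts the allowed tuples of a scope, so the parts remain closed. In a closed relation, the assignments to a subtree can be exchanged freely once its ancestors are fixed. The step therefore preserves the counts of the variables processed earlier.

We obtain $O(\log^kM)$ parts $A_j$. In each, the number of choices for a variable, given its ancestors, varies by a factor of at most $2$. The sets $V(I)$ are closed under taking ancestors, so each part is $2^k$-regular.

Since $Z(A)=\sum_jZ(A_j)$, Theorem 3.3 gives a formulation of size $O(\sum_js(A_j)\log M)$. Conversely, $A_j$ consists of the answers with no disallowed projection. Lemma 3.2 and Corollary 7.1 give $\operatorname{xc}(Z(A))=\Omega(s(A_j))$ for every $j$. ∎

### 7.3. Classes of Queries

Let $\rho^*(Q)$ be the fractional edge cover number of a join query $Q$. Atserias, Grohe and Marx [AGM13] show that databases of size $N$ have at most $N^{\rho^*(Q)}$ answers, and that arbitrarily large databases attain this bound up to a factor depending on $Q$. Together with Theorem 4.4, this gives a dichotomy.

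**Corollary 7.4.** *Consider a class of join queries, each with scopes covering its variables. Constraint (1) has formulations of size $f(Q)\cdot N^{O(1)}$, for some function $f$, if and only if $\rho^*$ is bounded on the class.*

Thus a class admits small formulations of (1) exactly when unfolding is already polynomial.

### 7.4. Resource Delivery

We return to the example of Section 1.1. Each existential variable of the delivery query occurs in a single atom. Its answer set is therefore closed for the four scopes.

Call a factory or a buyer *heavy* if it occurs in more than $\sqrt N$ database tuples. There are $O(\sqrt N)$ heavy values. Partition the answers into three closed parts: those with $f$ heavy, those with $f$ light and $b$ heavy, and those with both light.

For the first two parts, use the bags $\{f,w,b\}$ and $\{f,o,b\}$. For the third, use $\{w,f,o\}$ and $\{w,b,o\}$. Every projection has $O(N^{3/2})$ tuples, so Theorem 3.3 gives size $O(N^{3/2}\log N)$. Complete relations on domains of size $\Theta(\sqrt N)$ require $\Omega(N^{3/2})$ inequalities by Corollary 7.1.

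## 8. Conclusion and future work

Universal quantifiers in LP(CQ) cannot in general be factorized along tree decompositions. For capacities on answers, no formulation goes below the square root of the number of answers, up to a constant factor. When the scopes cover the atoms of a join query, two bags determine the exponent in the domain size. With nested sums, unfolding can be optimal up to a polylogarithmic factor.

Our bounds for capacities are not known to match for arbitrary queries on irregular databases. The lower bound considers the best split for each answer, whereas the upper bound needs a partition into products. For this reason, the exact exponent in terms of the number of database tuples remains open in general. It would also be interesting to know whether the square root bound holds for semidefinite formulations.
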